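\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,booktabs}
\usepackage[square]{natbib}

\DeclareMathOperator{\ECA}{ECA}
\DeclareMathOperator{\MAA}{MAA}
\DeclareMathOperator{\MPA}{MPA}
\newcommand{\Fs}{\mathbf{F}}
\newcommand{\Xs}{\mathbf{X}}
\newcommand{\Rs}{\mathbf{R}}
\newcommand{\fs}{\mathbf{f}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\rs}{\mathbf{r}}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\title{On Optimal Thresholds for Trimmed Bayesian Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the question of how well a Bayesian classifier can be imitated from a subset of its features. Choi and Van den Broeck showed that when the kept and the removed features are independent given the class, no decision rule does better than a threshold on the posterior. We give a simpler proof, based on convexity. A positive decision is certified by linear inequalities, which we check at the two ends of a line segment. The argument needs neither log-odds nor the two-case comparison of outcomes in the original proof, and it covers zero probabilities and ties.
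\end{abstract}

\section{Introduction}

A Bayesian classifier decides by checking whether the posterior probability of a class reaches a threshold. When its features are expensive to observe, one would like to reach the same decisions with fewer of them. The same-decision probability measures how likely a decision is to survive further observations \citep{choi12}, and its expectation has been used to select features in naive Bayes models \citep{chen15} and in general Bayesian networks \citep{choi17}.

\citet{choi18} introduced \emph{trimming}, in which the threshold is chosen afresh once the features are removed. Their search for the best trimming rests on two scores of a feature subset. The \emph{maximum achievable agreement} (MAA) is the best agreement with the original classifier that a threshold can attain. The \emph{maximum potential agreement} (MPA) is the best that any rule can attain. Their main theoretical result, Proposition~3 of their paper, is that the two scores coincide when the kept and the removed features are independent given the class. In particular, they always coincide for naive Bayes models.

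\begin{table}[tb]
\centering
\begin{tabular}{lccccc}
\toprule
Given & $\Pr(c\mid\cdot)$ & $\Pr(r_1\mid\cdot)$ & $\Pr(r_2\mid\cdot)$ & $\Pr(r_3\mid\cdot)$ & Positive decision\\
\midrule
$\overline{c}$ & 0 & 0.10 & 0.40 & 0.50 & \\
\midrule
$x_1$ & 0.2 & \textbf{0.20} & 0.38 & 0.42 & 0.20\\
$x_2$ & 0.5 & \textbf{0.35} & \textbf{0.35} & 0.30 & 0.70\\
$x_3$ & 0.8 & \textbf{0.50} & \textbf{0.32} & \textbf{0.18} & 1.00\\
\midrule
$c$ & 1 & 0.60 & 0.30 & 0.10 & \\
\bottomrule
\end{tabular}
\caption{A kept test $X$ and a removed test $R$, independent given the class. Bold entries are the pairs with $\Pr(c\mid x r)\geq 0.4$, and the last column adds them up.}
\label{tab:ex}
\end{table}

Table~\ref{tab:ex} shows what has to be proved. As the posterior given the kept test rises, a positive decision by the full classifier becomes the likelier one, and it must stay so. Yet the distribution of the removed test changes from row to row, and so does the set of its outcomes that lead to a positive decision. The proof of \citet{choi18}, the only earlier one we know of, follows these changes one outcome at a time.

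This paper handles both changes in a single convexity step. First, we take the lowest row in which a positive decision has probability at least one half, and record that fact as a system of linear inequalities. Second, we observe that in this row the true positives outweigh the false negatives, so the system also holds when the class is known to be positive. Lastly, every row with a higher posterior is a mixture of these two, and therefore satisfies the system as well.

\section{Classification Agreement}

Our definitions are those of \citet{choi18}. Bold capitals are sets of finite-valued variables, and bold lower case letters are their instances. Fix a distribution $\Pr$ over features $\Fs$ and a class variable $C$ with values $c$ and $\overline{c}$. The classifier $\alpha=(C,\Fs,T)$ outputs $C_T(\fs)=c$ when $\Pr(c\mid\fs)\geq T$, and $C_T(\fs)=\overline{c}$ otherwise. Thresholds lie in $[0,1]$.\footnote{Nothing changes if all real thresholds are allowed. The upper bounds below hold for arbitrary rules, and if $T\notin[0,1]$, then $\alpha$ is constant and $T'=T$ reproduces it.} We write $\Xs\subseteq\Fs$ for the kept features and $\Rs=\Fs\setminus\Xs$ for the removed ones. Feature instances of probability zero do not affect any agreement, and we never classify them or condition on them.

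\subsection{Example and Motivation}

Suppose that a clinic uses the two tests of Table~\ref{tab:ex} with $T=0.4$, that the three values of $X$ are equally likely, and that test $R$ becomes unavailable. The best guess at the original decision is negative on $x_1$ and positive on $x_2$ and $x_3$. This guess is right with probability $(0.8+0.7+1)/3=5/6$, and the threshold $0.5$ implements it.

Why should the positive guess carry over from $x_2$ to $x_3$? At $x_2$ it is justified by the outcomes $A=\{r_1,r_2\}$, which have probability $0.7$. They do not both become likelier at $x_3$, since $r_2$ drops from $0.35$ to $0.32$. However, $A$ has probability $0.9$ given $c$, and row $x_3$ is a weighted average of rows $x_2$ and $c$. The probability of $A$ at $x_3$ must therefore lie between $0.7$ and $0.9$.

\subsection{Formalization}

\begin{defn}
A \emph{rule} on $\Xs$ is a map $\gamma$ from instances $\xs$ to $\{c,\overline{c}\}$. Its \emph{expected classification agreement} with $\alpha$ is
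\[
\ECA(\alpha,\gamma)=\sum_{\xs}\sum_{\rs}\,[C_T(\xs\rs)=\gamma(\xs)]\cdot\Pr(\xs\rs),
\]
where $[\cdot]$ is the indicator of a statement.
\end{defn}

\begin{defn}
The \emph{trimming} $(C,\Xs,T')$ is the rule that outputs $c$ exactly when $\Pr(c\mid\xs)\geq T'$. The \emph{maximum achievable agreement} is
\[
\MAA_\alpha(\Xs)=\max_{T'}\ \ECA(\alpha,(C,\Xs,T')).
\]
\end{defn}

\section{Achieving the Potential Agreement}

We now compare trimmings with the best guess that can be made for each instance separately.

\begin{defn}\label{def:mpa}
The \emph{maximum potential agreement} is
\[
\MPA_\alpha(\Xs)=\sum_{\xs}\ \max_{d\in\{c,\overline{c}\}}\ \sum_{\rs}\,[C_T(\xs\rs)=d]\cdot\Pr(\xs\rs).
\]
An instance $\xs$ \emph{favors} $c$ if $\sum_{\rs}[C_T(\xs\rs)=c]\cdot\Pr(\rs\mid\xs)\geq 1/2$. The \emph{majority rule} outputs $c$ on exactly these instances.
\end{defn}

The following statements are all due to \citet{choi18}, and we keep their numbering. The first three are immediate and need no independence.

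\begin{prop}\label{prop:bound}
$\MPA_\alpha(\Xs)$ is the largest agreement of any rule on $\Xs$, and the majority rule attains it. In particular, $\MAA_\alpha(\Xs)\leq\MPA_\alpha(\Xs)$.
\end{prop}

\begin{prop}\label{prop:mono}
If $\Xs_1\subseteq\Xs_2\subseteq\Fs$, then $\MPA_\alpha(\Xs_1)\leq\MPA_\alpha(\Xs_2)$.
\end{prop}

Chaining the two inequalities gives the bound that prunes their search.

\begin{cor}
If $\Xs_1\subseteq\Xs_2\subseteq\Fs$, then $\MAA_\alpha(\Xs_1)\leq\MPA_\alpha(\Xs_2)$.
\end{cor}

The main result, for which we give a new proof, says when the bound is attained.

\begin{prop}\label{prop:main}
Suppose that $\Xs$ and $\Rs$ are independent given $C$. Then the majority rule is a trimming, and hence $\MAA_\alpha(\Xs)=\MPA_\alpha(\Xs)$.
\end{prop}

The features within $\Xs$, and those within $\Rs$, may depend on each other in any way, and the distribution need not be positive. The appendix proves all three propositions from the definitions alone.

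\section{Comparison with Earlier Arguments}

Our proof has the same starting point as that of \citet{choi18}. From them we take the plan of showing that the instances favoring $c$ are those with the highest posteriors, and the expansion of $\Pr(\rs\mid\xs)$ over the two classes. They proceed through an auxiliary claim about pairs of instances, proved by contradiction. Additivity of log-odds shows that the set of positive outcomes grows with the posterior. Two cases then follow. If the lower of the two posteriors is below $T$, each outcome that is positive there gains probability. Otherwise this can fail, as it does for $r_2$ in Table~\ref{tab:ex}, and a second computation shows that each outcome that is negative at the higher posterior has lost probability.

We never ask whether an individual outcome gains or loses probability, so these two cases do not arise. The growth of the positive set needs no argument of its own, because the condition that an outcome is positive is itself one of our linear inequalities. The only estimate left is that the true positives have probability at least $T/2$ and the false negatives at most $T/2$. Since no logarithm or likelihood ratio is formed, zero parameters need no special treatment.

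The conclusion we draw from this estimate is an instance of a known principle: a posterior is more likely to be high when the hypothesis is true. In statistics it appears as the unbiasedness of likelihood ratio tests of simple hypotheses \citep[Section~3.2]{lehmann05}. \citet{hart20} prove a stronger form, dominance in the likelihood ratio order, and extend it to mixtures of a prior with the prior conditioned on the hypothesis. These are the mixtures that we use. Their comparison changes the distribution of the signal while holding the posterior function fixed. To deduce Proposition~\ref{prop:main} from it, one would pass from the likelihood ratio order to tail probabilities and then show separately that the positive set grows. Our proof uses neither the order nor these two further steps.

\section{Conclusion}

This paper gave a short proof that, under class-conditional independence, a threshold on the posterior imitates a Bayesian classifier as well as any rule can. The inequalities that justify a positive decision are linear and survive conditioning on the positive class. They therefore hold along the whole segment of higher posteriors.

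\appendix

\section{Proof of Proposition~\ref{prop:bound}}

\begin{proof}
Each value $\gamma(\xs)$ affects only the term of $\ECA(\alpha,\gamma)$ indexed by $\xs$. The majority rule maximizes every such term, and the maxima add up to $\MPA_\alpha(\Xs)$. The inequality follows because trimmings are rules.
\end{proof}

\section{Proof of Proposition~\ref{prop:mono}}

\begin{proof}
A rule on $\Xs_1$ is also a rule on $\Xs_2$ that ignores the extra features, with the same agreement. Now apply Proposition~\ref{prop:bound}.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}

\begin{proof}
If every instance favors $c$, take $T'=0$. If none does, then none has posterior $1$, so take $T'=1$. We may thus assume that the majority rule is not constant, which forces $T>0$.

Among the instances that favor $c$, let $\xs$ have the least posterior, and put $T'=\Pr(c\mid\xs)$. We must show that every instance $\ys$ of $\Xs$ with $\Pr(c\mid\ys)\geq T'$ favors $c$. Let
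\[
A=\{\rs:\ \Pr(c,\rs\mid\xs)\geq T\cdot\Pr(\rs\mid\xs)\},
\]
and consider the following linear conditions on a distribution $P$ over $C$ and $\Rs$:
\begin{equation}\label{eq:cert}
P(A)\geq \tfrac12,
\qquad
P(c,\rs)\geq T\cdot P(\rs)\quad\text{for all }\rs\in A.
\end{equation}
They hold for $P=\Pr(\cdot\mid\xs)$, because $\xs$ favors $c$.

They also hold for $P=\Pr(\cdot\mid c,\xs)$. Indeed, summing over $A$ and over its complement $\overline{A}$ gives
\[
\Pr(c,A\mid\xs)\ \geq\ T\cdot\Pr(A\mid\xs)\ \geq\ \frac{T}{2}\ \geq\ T\cdot\Pr(\overline{A}\mid\xs)\ \geq\ \Pr(c,\overline{A}\mid\xs),
\]
so $\Pr(c\mid\xs)>0$ and $\Pr(A\mid c,\xs)\geq 1/2$. The other conditions hold since here $P(c,\rs)=P(\rs)$ and $T\leq1$.

By independence, the three distributions $\Pr(\cdot\mid\xs)$, $\Pr(\cdot\mid\ys)$ and $\Pr(\cdot\mid c,\xs)$ all have the form $P(C)\cdot\Pr(\Rs\mid C)$, which is affine in $P(c)$. Their values of $P(c)$ are $T'\leq\Pr(c\mid\ys)\leq1$, so the middle one is a convex combination of the other two. Hence $\Pr(\cdot\mid\ys)$ satisfies~\eqref{eq:cert}. That is, given $\ys$, the set $A$ has probability at least $1/2$, and $C_T(\ys\rs)=c$ for each $\rs\in A$ that can occur. So $\ys$ favors $c$.

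The majority rule is therefore the trimming $(C,\Xs,T')$, and Proposition~\ref{prop:bound} gives $\MAA_\alpha(\Xs)=\MPA_\alpha(\Xs)$.
\end{proof}

\end{document}
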